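# The limits set by dating error on assessing the effect of temperature on ice accumulation from ice core data

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava and Sengupta (2023) estimate the effect of temperature on Antarctic ice accumulation through a semiparametric model with a monotone thinning function, and argue that this function absorbs errors in the age scale. We show that it does not, and determine how much accuracy is lost. Under continuity and identifiability conditions, moving every second age by less than one slice can steer the least squares estimator to any prescribed limit.

We then suppose that the ages are known to within $\eta$, that the thinning function has known bounds, and that $\eta\ge T^{-\alpha}$ for some $\alpha<1$, where $T$ is the span of the Ornstein–Uhlenbeck disturbances. For every bounded temperature record and every set of dated depths, the minimax risk is that of the noise-free problem, up to an arbitrarily small relative enlargement of $\eta$ and of the thinning bounds, and a remainder of smaller order. As $\eta\to0$, the smallest minimax risk over all such records is of order $\sqrt\eta$, and we find its exact constant. For a fractional Brownian record of index $H$ with $m$ equally spaced dated depths, the risk is of order $(\eta+m^{-2})^{(1-H)/2}$.

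## 1 Introduction

Whether Antarctica gains snow as it warms matters for projections of sea level, and deep ice cores offer evidence from several glacial cycles. Srivastava and Sengupta (2023) analyzed the cores from Lake Vostok and EPICA Dome C. They modeled the apparent accumulation rate (AAR) as a linear function of temperature times a decreasing function of age. They found a rise of about 6% per degree Celsius, with standard errors of about 0.15 percentage points, and gave consistency theorems for least squares with exact ages.

The AAR of a slice is its thickness divided by the difference of two reconstructed ages. The AICC2012 chronology used for these ages starts from background scenarios of accumulation and thinning, and corrects them with age markers (Bazin et al., 2013). Its uncertainty is of the order of a kiloyear or more (Bouchet et al., 2023). The background accumulation is derived from water isotopes, so the dating errors need not be unrelated to temperature.

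Srivastava and Sengupta reason that an increasing transformation of age leaves the class of decreasing functions unchanged, and so leaves their model unchanged. This is correct if the AAR is held fixed. However, a new age scale also divides the AAR by the slope of the transformation, and that slope can imitate an effect of temperature.

In this article, we ask how well any method can do when the ages are known only to within $\eta$. Suppose that the core has length $\Delta$, the temperature anomalies are bounded by $M$, and the nominal accumulation rate decreases within known limits $g_{\min}$ and $g_{\max}$. Let $\eta\to0$, more slowly than the variance of the mean disturbance in the sense of Assumption 3 below. We prove that the best worst-case mean absolute error, over all estimators and all temperature records, is

$$
\{2+o(1)\}\,\frac1M\sqrt{\frac{\eta\,(g_{\max}-g_{\min})}{\Delta}} .
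$$

The sample size does not appear. The upper bound comes from a theorem that reduces the statistical problem, for each individual record, to a deterministic one.

Related work treats other kinds of error. J. Huang (2002) and Cheng (2009) obtained root-$n$ rates in partly linear monotone models with independent observations. Bolin and Wallin (2024), Datta and Stein (2025) and X. Huang (2026) studied how the roughness of a covariate governs the estimability of a slope under infill sampling. In paleoclimatology, Haam and Huybers (2010) proposed a test of covariance between series with uncertain ages, and Fudge et al. (2014) assessed interpolation between age markers. We know of no earlier minimax bound for the present problem.

We borrow several tools. Moduli of continuity come from optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994), where a square root loss under differentiation is familiar. Estimation by pairwise tests of convex hypotheses follows Birgé (2006) and Goldenshluger et al. (2015). Two proofs use the optimality conditions of the taut string (Mammen and van de Geer, 1997; Davies and Kovac, 2001; Dümbgen and Kovac, 2009).

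Section 2 adds dating error to the model and describes a new estimator. Section 3 constructs two changes of the age scale. Section 4 gives minimax bounds and confidence limits for an arbitrary record, and Section 5 evaluates them for particular records. Section 6 relates the bounds to the two Antarctic sites, and Section 7 discusses their scope. The supplementary material contains the proofs.

## 2 The model and the method

We take the length of the core as the unit of depth and divide the core into $n$ equal slices. Their boundaries have true ages $0=\mathsf z_0<\mathsf z_1<\dots<\mathsf z_n$. Slice $i$ has average age $z_i=(\mathsf z_{i-1}+\mathsf z_i)/2$, known temperature $x_i\in[-M,M]$, and AAR $b_i=\{n(\mathsf z_i-\mathsf z_{i-1})\}^{-1}$. The model of Srivastava and Sengupta (2023) is

$$
b_i=(1+\gamma_0x_i)\,g_0(z_i)\,\xi_i,\qquad i=1,\dots,n. \tag{1}
$$

Here $g_0$ is positive and non-increasing, and $\xi_i=e^{\varepsilon_i}$ is a disturbance. The coefficient $\gamma_0$ lies in $\Gamma=[-(1-\lambda)/M,(1-\lambda)/M]$ for some $\lambda\in(0,1)$, so that $\lambda\le1+\gamma x_i\le2$ on $\Gamma$. The least squares estimator $\hat\gamma_n$ is obtained by minimizing

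$$
\frac1n\sum_{i=1}^n\{\log b_i-\log(1+\gamma x_i)-f_i\}^2 \tag{2}
$$

over $\gamma\in\Gamma$ and $f_1\ge\dots\ge f_n$.

It is convenient to write the model in terms of ages. Let the $\varepsilon_i$ be centered Gaussian variables with variance $v$, and put $\zeta_i=e^{-\varepsilon_i-v/2}$ and $w_i=e^{v/2}/g_0(z_i)$. Then $E\zeta_i=1$ and

$$
\mathsf z_k=\frac1n\sum_{i=1}^k\frac{w_i\,\zeta_i}{1+\gamma_0x_i}. \tag{3}
$$

As in the original analysis, the numbers $g_0(z_i)$ are treated as non-random. With a suitable unit of age, we suppose that $w$ belongs to

$$
\mathcal W_B=\{w:\ 1\le w_1\le\dots\le w_n\le e^B\}
$$

for a known $B>0$. No smoothness is imposed.

Ages are reported at the boundaries $0=k_0<k_1<\dots<k_m=n$, which we call the dated depths. They may be all the boundaries, or a few irregularly spaced markers. The reported ages satisfy $\hat{\mathsf z}_0=0$ and

$$
|\hat{\mathsf z}_j-\mathsf z_{k_j}|\le\eta,\qquad j=1,\dots,m. \tag{4}
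$$

The dating errors are otherwise arbitrary. They may depend on the temperatures and on the disturbances.

We now describe the method. Segment $j$ consists of the slices $k_{j-1}<i\le k_j$ and has length $\ell_j=(k_j-k_{j-1})/n$. Its reported duration is $\hat A_j=\hat{\mathsf z}_j-\hat{\mathsf z}_{j-1}$, and its expected true duration under $(\gamma,w)$ is

$$
A_j(\gamma,w)=\frac1n\sum_{k_{j-1}<i\le k_j}\frac{w_i}{1+\gamma x_i}.
$$

On $\mathbb R^m$ we use the two norms

$$
\|a\|=\Big(\sum_j a_j^2/\ell_j\Big)^{1/2},\qquad \|a\|_*=\max_j|a_1+\dots+a_j| .
$$

Without disturbances, the data compatible with $\gamma$ would form the convex polytope

$$
\mathcal K_\gamma=\{A(\gamma,w)+d:\ w\in\mathcal W_B,\ \|d\|_*\le\eta\}.
$$

Fix $s\in(0,1]$ and put $\nu=s\lambda^2e^{-B}\eta/(4M)$. The procedure has three steps.

1. Take the coarsest equally spaced grid on $\Gamma$ that includes the endpoints and has spacing at most $\nu$.
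2. For each pair of grid points $\gamma<\gamma'$ whose polytopes are more than $s\sqrt\eta$ apart in $\|\cdot\|$, find nearest points $a\in\mathcal K_\gamma$ and $a'\in\mathcal K_{\gamma'}$. Discard $\gamma$ if $\|\hat A-a'\|\le\|\hat A-a\|$, and discard $\gamma'$ otherwise.
3. Let $\mathcal C(\eta)$ be the convex hull of the points never discarded, extended by $\nu$ at each end. Let $\bar\gamma$ be its midpoint, or zero if it is empty.

Each comparison requires one convex quadratic program. The law of the disturbances is not used.

When $\eta$ is unknown, we form the intersections $\bigcap_{t=0}^r\mathcal C(e^{-ts})$ for $r=0,1,\dots$, and let $\check\gamma$ be the midpoint of the last non-empty one. If none is empty we use their common intersection. If the first is empty we put $\check\gamma=0$.

## 3 Sensitivity to the age scale

The first result is deterministic. It changes the coefficient and leaves every disturbance as it was.

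**Theorem 1.** *Suppose that (1) holds with arbitrary positive $\xi_i$, and that $e^{z/\tau}g_0(z)$ is non-increasing on $[0,\mathsf z_n]$ for some $\tau>0$. For $\gamma_1\in\Gamma$, put*

$$
\phi_i=\log\frac{1+\gamma_1x_i}{1+\gamma_0x_i},\qquad \Theta=\max_i\phi_i-\min_i\phi_i .
$$

*There are ages $0=\mathsf z'_0<\dots<\mathsf z'_n=\mathsf z_n$ with*

$$
0\le\mathsf z_k-\mathsf z'_k\le\tau\big(e^{\Theta/2}-1-\Theta/2\big)\quad\text{for all }k,
$$

*whose AAR satisfies (1) with coefficient $\gamma_1$, a positive continuous non-increasing function $g_1$, and the same $\xi_i$.*

The bound is close to $\tau\Theta^2/8$ for small $\Theta$. Thus a change of size $\delta$ in the coefficient needs a change of only order $\delta^2$ in the ages, whatever the temperature record.

Least squares can be upset by much smaller changes. To show this we make two assumptions.

**Assumption 1.** *The errors are $\varepsilon_i=\varepsilon(i\rho_n)$, where $0<\rho_n\le1$ and $\varepsilon$ is a stationary Ornstein–Uhlenbeck process with covariance $ve^{-\beta|t|}$ and $v=\sigma^2/(2\beta)$. Its parameters satisfy $\beta\ge\beta_0$ and $0\le\sigma\le\sigma_0$ for fixed $\beta_0,\sigma_0>0$. We write $T=n\rho_n$.*

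**Assumption 2.** *There are continuous functions $x$ and $f$ on $[0,1]$, with $f$ non-increasing, such that $x_i=x(i/n)$ and $\log g_0(z_i)=f(i/n)$. For distinct $\gamma,\gamma'\in\Gamma$, the function $f+\log(1+\gamma'x)-\log(1+\gamma x)$ fails to be non-increasing.*

The last condition says that the coefficient is identifiable from exact ages, whatever its value. It holds if $x$ has unbounded variation. It also holds if $f$ is constant on an interval where $x$ is not monotone, which allows Lipschitz records. Assumption 2 is used only in the next theorem.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $n$ even, $\rho_n\to0$ and $T\to\infty$. For every $\gamma_1\in\Gamma$, one can keep all the even-numbered ages exact, and move each odd-numbered age strictly between its two neighbors, so that $\hat\gamma_n$ computed from the new ages converges in probability to $\gamma_1$.*

## 4 Minimax risk and confidence limits

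For a given record and given dated depths, let

$$
R(\eta)=\inf_{\tilde\gamma}\ \sup\ E|\tilde\gamma-\gamma_0| .
$$

The infimum is over all estimators. The supremum is over $\gamma_0\in\Gamma$, $w\in\mathcal W_B$, the parameters allowed by Assumption 1, and all dating errors satisfying (4). The corresponding deterministic quantity is

$$
\Omega(\eta,B)=\max\big\{|\gamma-\gamma'|:\ \gamma,\gamma'\in\Gamma,\ w,w'\in\mathcal W_B,\ \|A(\gamma,w)-A(\gamma',w')\|_*\le2\eta\big\}.
$$

When there are no disturbances, the minimax risk is exactly $\Omega(\eta,B)/2$.

**Assumption 3.** *For a fixed $\alpha\in(0,1)$, we have $T^{-\alpha}\le\eta\le1$.*

The disturbances move the ages by amounts of order $T^{-1/2}$. Assumption 3 permits dating errors much smaller than this, almost down to $1/T$. The next theorem shows that they still determine the risk. In this section, constants depend only on $M,\lambda,B,\beta_0,\sigma_0,\alpha$ and $s$.

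**Theorem 3.** *Under Assumptions 1 and 3, the following hold for every $n$, every record in $[-M,M]^n$, every set of dated depths and every $s\in(0,1]$.*

*(i) The minimax risk satisfies*

$$
\tfrac12\,\Omega(\eta,B)\ \le\ R(\eta)\ \le\ \tfrac12\,\Omega(e^{3s}\eta,B+s)+C\eta,
$$

*and $\bar\gamma$ achieves the upper bound. The lower bound does not need Assumption 3.*

*(ii) The interval $\mathcal C(\eta)$ has length at most $\Omega(e^{3s}\eta,B+s)+C\eta$, and contains $\gamma_0$ with probability at least $1-C\eta$.*

*(iii) The estimator $\check\gamma$, which does not use $\eta$, has worst-case risk at most $\Omega(e^{4s}\eta,B+s)+C\eta$.*

We next remove the nuisance sequences from the description of $\Omega$. An *interval* $I$ is a union of consecutive segments, and $|I|$ is its length. A *chain* $\pi=(I_1,\dots,I_r)$ is a sequence of disjoint intervals in order of depth. Define

$$
S_I(\gamma)=\frac1n\sum_{i\in I}\frac1{1+\gamma x_i},\qquad
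F_\pi(\gamma)=\sum_{j=1}^r(-1)^{r-j}\log S_{I_j}(\gamma),\qquad
N_\pi=\sum_{j=1}^r\frac1{|I_j|},
$$

and

$$
\omega(\eta,B)=\max\big\{|\gamma-\gamma'|:\ \gamma,\gamma'\in\Gamma,\ |F_\pi(\gamma)-F_\pi(\gamma')|\le B+\eta N_\pi\ \text{for all }\pi\big\}.
$$

Thinning contributes at most $B$ to an alternating sum of log durations, and dating error contributes at most a multiple of $\eta N_\pi$. These turn out to be the only restrictions on confusing two coefficients.

**Theorem 4.** *Put $c_0=\lambda^2e^{-B}/2$. For every record in $[-M,M]^n$, every set of dated depths and all $\eta,B>0$,*

$$
\omega(c_0\eta,B)\le\Omega(\eta,B)\le\omega(8\eta,B).
$$

**Corollary 1.** *Under Assumption 1, $R(\eta)\ge c(\sqrt\eta+1/m)$ for $0<\eta\le1$, every record in $[-M,M]^n$ and every set of $m$ dated depths.*

The proof shows that $\Omega(\eta,B)$ is at least of order $\sqrt\eta$. The remainder $C\eta$ in Theorem 3 is therefore always of smaller order than the main term.

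## 5 Particular temperature records

### 5.1 The most favorable record

**Theorem 5.** *Let Assumptions 1 and 3 hold, with $n\to\infty$ and $\eta\to0$. Then*

$$
\inf R(\eta)=\{2+o(1)\}\,\frac{\sqrt{(1-e^{-B})\,\eta}}{M},
$$

*where the infimum is over all records in $[-M,M]^n$ and all sets of dated depths. The same formula holds when $\beta$ and $\sigma$ are fixed and known.*

The infimum is approached by records that alternate between $M$ and $-M$, with $O(\eta^{-1/2})$ dated depths. Restoring physical units gives the formula in Section 1, where $g_{\min}$ and $g_{\max}$ are the limits of $1/w_i=e^{-v/2}g_0(z_i)$.

### 5.2 Rough records

For a function $x$ on $[0,1]$, let $x^{(k)}$ be the step function obtained by averaging $x$ over $k$ equal blocks.

**Assumption 4.** *The number $m$ is a power of two that divides $n$, and $k_j=jn/m$. Each $x_i$ is the average over slice $i$ of a fixed function $x:[0,1]\to[-M,M]$. There are $H\in(0,1)$ and $K>0$ such that, for all sufficiently large powers of two $k$, we have $\int_0^1(x-x^{(k)})^2\le Kk^{-2H}$, and the total variation of $x^{(k)}$ is at least $k^{1-H}/K$.*

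**Theorem 6.** *Under Assumptions 1, 3 and 4,*

$$
R(\eta)\asymp(\eta+m^{-2})^{(1-H)/2},
$$

*with constants that may depend on $x$ but not on $n,m,\rho_n$ or $\eta$. The estimator $\check\gamma$ attains this order. Almost every path of a fractional Brownian motion of index $H$, rescaled to lie in $[-M,M]$, satisfies the conditions on $x$.*

For a Brownian record the rate is $\eta^{1/4}+m^{-1/2}$. Dating more than about $\eta^{-1/2}$ depths does not improve its order.

### 5.3 Very accurate ages

The threshold $\alpha=1$ in Assumption 3 cannot be raised.

**Theorem 7.** *Let Assumption 1 hold with $T\to\infty$, and let $\eta=T^{-\alpha}$ with $1<\alpha<2$. Date every boundary, and take $x_i=M\sin(2\pi ki/n)$ with $k=\lceil\eta^{-1/2}\rceil$. Then $\Omega(e^3\eta,B+1)=O(\sqrt\eta)$, whereas $R(\eta)\ge cT^{-1/2}$. In particular, the upper bound of Theorem 3(i) fails.*

## 6 Implications for Lake Vostok and EPICA Dome C

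The following calculations illustrate the size of the bounds. They are not a new analysis of the cores.

Srivastava and Sengupta (2023) report the 95% intervals $(0.05431,0.06042)$ for Lake Vostok and $(0.05777,0.06337)$ for EPICA Dome C. Both have half-width close to $0.003$. Their simulations use $\gamma_0=0.06$ and $g_0(z)=25e^{-z/150}+1$, with age in kiloyears.

Over the last 400 kiloyears, this function satisfies the condition of Theorem 1 with $\tau=240$. If the anomalies lie between $-11$ and $6$ degrees and $|\gamma_1-\gamma_0|\le0.003$, then $\Theta\le0.116$. Hence age changes of less than 420 years can shift the coefficient by the whole half-width without altering any disturbance. This is below the stated uncertainty of the chronology.

For a 3000 meter core with $g_{\max}-g_{\min}=25$ meters per kiloyear, $M=11$, and ages accurate to one kiloyear, the leading term of Theorem 5 is about $0.017$. This is roughly ten times the reported standard errors. It is an asymptotic worst-case figure, and the least favorable coefficients in its proof lie near zero.

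In the units of Section 2, this dating accuracy is $\eta\approx0.009$. The reported error parameters give $\sigma^2/(\beta^2T)$ between $4\times10^{-5}$ and $6\times10^{-5}$ at the two sites. Thus $\eta$ far exceeds the variance of the mean disturbance, which is the situation described by Assumption 3.

## 7 Discussion

Monotonicity of thinning gives partial protection against dating error. Theorem 3 measures this protection for each record, and Theorem 5 gives its limit over all records. The results do not show that the published estimates are wrong. They show that intervals as narrow as the published ones need more information about the chronology than a kiloyear bound on its error.

Our bounds concern systematic errors, which may follow the temperature. Independent errors at many markers would partly average out and call for a separate analysis. We have also treated the temperatures as exact.

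Two mathematical points remain open. First, we have not determined the minimax risk when $\eta$ is near or below $1/T$. Second, the lower bounds of Theorems 3 and 6 use the fact that the noise class includes $\sigma=0$. We have not extended them to each fixed $\sigma>0$, as we did for Theorem 5.

## Supplementary material: proofs of the theorems

For $h\in\mathbb R^m$, set $h_0=h_{m+1}=0$ and $V(h)=\sum_{j=0}^m|h_{j+1}-h_j|$. We use the same notation for vectors of other lengths and for step functions. Products of vectors are taken coordinatewise.

For a pair $\gamma<\gamma'$ in $\Gamma$, write

$$
\delta=\gamma'-\gamma,\qquad \phi(t)=\log\frac{1+\gamma't}{1+\gamma t},\qquad L_I=\log\frac{S_I(\gamma)}{S_I(\gamma')} .
$$

Then $\phi(0)=0$ and $\delta/4\le\phi'\le\delta/\lambda^2$ on $[-M,M]$. Since $e^{L_I}$ is a weighted average of the $e^{\phi(x_i)}$,

$$
\min_{i\in I}\phi(x_i)\le L_I\le\max_{i\in I}\phi(x_i). \tag{S.1}
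$$

**Proof of Theorem 1.** Put $a_i=\mathsf z_i-\mathsf z_{i-1}$ and $p_i=\{n(1+\gamma_1x_i)\xi_i\}^{-1}$. By (1),

$$
\psi_i:=\log(a_i/p_i)=\phi_i-\log g_0(z_i).
$$

Take the greatest convex minorant of the points $(p_1+\dots+p_k,\mathsf z_k)$, $0\le k\le n$. Let $w'_1\le\dots\le w'_n$ be its slopes and $\mathsf z'_k=\sum_{i\le k}p_iw'_i$ its heights. The slopes are the weighted isotonic regression of $e^{\psi_i}$. Isotonic regression preserves order (Robertson et al., 1988), so

$$
e^{\min_j\phi_j}\le w'_i\,g_0(z_i)\le e^{\max_j\phi_j}. \tag{S.2}
$$

The new ages are therefore strictly increasing. They satisfy $\mathsf z'_k\le\mathsf z_k$, with equality at both ends. Their AAR is $(1+\gamma_1x_i)\xi_i/w'_i$. Thus (1) holds for a function $g_1$ that interpolates $1/w'_i$ monotonically at the new average ages.

Suppose that $G=\mathsf z_k-\mathsf z'_k>0$. Let $k_-<k<k_+$ be the nearest indices at which the minorant touches the points, and let $e^c$ be its slope between them. Then

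$$
G=\sum_{k_-<i\le k}a_i(1-e^{c-\psi_i})=\sum_{k<i\le k_+}a_i(e^{c-\psi_i}-1). \tag{S.3}
$$

Put $y=\max_j\phi_j-\log g_0(\mathsf z_k)-c$. The condition on $g_0$ gives

$$
\psi_i-c\le y-\frac{|z_i-\mathsf z_k|}\tau\quad(i\le k),\qquad
c-\psi_i\le\Theta-y-\frac{|z_i-\mathsf z_k|}\tau\quad(i>k).
$$

If $y\le\Theta/2$, use the first sum in (S.3) and the inequality $1-e^{-t}\le e^t-1$. Otherwise use the second sum. In either case,

$$
G\le\sum_i a_i\,\chi(|z_i-\mathsf z_k|),\qquad \chi(u)=e^{\Theta/2-u/\tau}-1,
$$

where the sum is over consecutive slices starting at $\mathsf z_k$ and lying on one side of it. As $\chi$ is convex, each term is at most the corresponding integral over its slice. As $\chi$ is negative beyond $\tau\Theta/2$,

$$
G\le\int_0^{\tau\Theta/2}\chi(u)\,du=\tau(e^{\Theta/2}-1-\Theta/2).\qquad\square
$$

**Proof of Theorem 2.** Define functions on $[0,1]$ by

$$
q=\log\frac{1+\gamma_1x}{1+\gamma_0x},\qquad t=\{1-e^{-2(q^*+q)}\}^{1/2},\qquad\text{where }q^*=\max|q|.
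$$

Put $t_j=t(2j/n)$ and $a_j=\mathsf z_{2j}-\mathsf z_{2j-2}$. Move $\mathsf z_{2j-1}$ so that its two slices have durations $a_j(1+t_j)/2$ and $a_j(1-t_j)/2$. Both are positive, since $\max t<1$. For $i\in\{2j-1,2j\}$, the new log AAR is

$$
-\log(na_j/2)+q^*+q(2j/n)+(-1)^i\operatorname{artanh}t_j .
$$

The first term lies between $\log b_{2j-1}$ and $\log b_{2j}$. Hence the new log AAR equals $\mu_i+U_i$, where

$$
\mu_i=q^*+f(i/n)+\log(1+\gamma_1x_i),\qquad U_i=\varepsilon_i+(-1)^i\operatorname{artanh}t_j+r_i,
$$

and $|r_i|\le|\varepsilon_{2j}-\varepsilon_{2j-1}|+o(1)$ uniformly in $i$.

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. We have $EU_i^2\le C$, and $E\|r\|_n^2\to0$ because $\rho_n\to0$. The alternating terms cancel in pairs, and $n^{-1}\sum_{i\le k}\varepsilon_i$ has variance $O(1/T)$. Thus $n^{-1}\sum_{i\le nu}U_i\to0$ in probability for each $u$. By Cauchy–Schwarz, the increment of this process over $k$ indices is at most $(k/n)^{1/2}\|U\|_n$. Therefore

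$$
U^*:=\max_k\Big|\frac1n\sum_{i\le k}U_i\Big|=o_p(1).
$$

Let $\theta$ be monotone with $\|\theta\|_n\le1$, and fix a small $a>0$. The first and last $\lceil an\rceil$ indices contribute to $\langle U,\theta\rangle_n$ at most a random variable that does not depend on $\theta$ and has mean square $O(a)$. On the other indices $|\theta_i|\le a^{-1/2}$, so summation by parts bounds their contribution by $Ca^{-1/2}U^*$. Letting $n\to\infty$ and then $a\to0$ gives $\sup_\theta|\langle U,\theta\rangle_n|=o_p(1)$. Uniform approximation by step functions also gives $\sup_\gamma|\langle U,\log(1+\gamma x)\rangle_n|=o_p(1)$.

Let $D$ be the least squares fit minus $\mu$. The fitted monotone sequence has norm at most $\|D\|_n+C$. Since $\mu$ is a feasible fit in (2),

$$
\|D\|_n^2\le2\langle U,D\rangle_n\le o_p(1)(1+\|D\|_n),
$$

and so $\|D\|_n=o_p(1)$.

Finally, let $f_\gamma=f+\log(1+\gamma_1x)-\log(1+\gamma x)$. For $\gamma\ne\gamma_1$, Assumption 2 gives two subintervals of $[0,1]$ such that $f_\gamma$ on the deeper one exceeds $f_\gamma$ on the other by a positive margin. This persists in a neighborhood of $\gamma$. By compactness, for large $n$ the $\|\cdot\|_n$ distance from $f_\gamma$ to the non-increasing sequences is bounded away from zero on $\{|\gamma-\gamma_1|\ge\epsilon\}$. At $\gamma=\hat\gamma_n$ that distance is at most $\|D\|_n$. Hence $\hat\gamma_n\to\gamma_1$ in probability. $\square$

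**Proof of Theorem 3.** We use Lemmas 1 and 3, stated below, and begin with the confidence interval.

*Part (ii).* If two grid points both survive, their polytopes are at most $s\sqrt\eta$ apart. By Lemma 3, the length of $\mathcal C(\eta)$ is at most $\Omega(e^{3s}\eta,B+s)+2\nu$.

By (3) and (4), $\hat A=A(\gamma_0,w)+d+Z$, where $\|d\|_*\le\eta$ and

$$
Z_j=\frac1n\sum_{k_{j-1}<i\le k_j}\frac{w_i(\zeta_i-1)}{1+\gamma_0x_i}.
$$

Let $\gamma$ be a grid point nearest to $\gamma_0$. The choice of $\nu$ gives

$$
\|A(\gamma,w)-A(\gamma_0,w)\|\le e^BM\nu/\lambda^2\le s\sqrt\eta/4 .
$$

Suppose that $\gamma$ is discarded in a comparison with nearest points $a\in\mathcal K_\gamma$ and $a'$. Put $u=(a'-a)/\|a'-a\|$, and use the inner product associated with $\|\cdot\|$. Then $\langle u,\hat A-a\rangle\ge s\sqrt\eta/2$. Also $A(\gamma,w)+d\in\mathcal K_\gamma$, and $a$ is the projection of $a'$ on this convex set. Therefore $\langle u,A(\gamma,w)+d-a\rangle\le0$. It follows that

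$$
\langle u,Z\rangle\ge s\sqrt\eta/4 .
$$

The vector $u$ is non-random, and $\langle u,Z\rangle=\sum_ic_i(\zeta_i-1)$ with

$$
\sum_ic_i^2\le C\sum_jn\ell_j\Big(\frac{u_j}{n\ell_j}\Big)^2=\frac Cn .
$$

By Lemma 1 and Markov's inequality, the probability of this event is at most $C_p(\eta T)^{-p/2}$. There are $O(1/\eta)$ comparisons involving $\gamma$, so

$$
P\{\gamma_0\notin\mathcal C(\eta)\}\le C_p\,\eta^{-1}(\eta T)^{-p/2}. \tag{S.4}
$$

Assumption 3 gives $\eta T\ge\eta^{1-1/\alpha}$. With $p=\max\{2,4\alpha/(1-\alpha)\}$, the right side of (S.4) is at most $C\eta$.

*Part (i).* The upper bound follows from part (ii), because $\bar\gamma$ is bounded. For the lower bound, take $\sigma=0$ and a pair of parameter values attaining $\Omega(\eta,B)$. The average of their two age sequences is increasing, and satisfies (4) under both. On these data, any estimator has risk at least $\Omega(\eta,B)/2$ under one of the two.

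*Part (iii).* Let $r$ be the largest integer with $e^{-rs}\ge\eta$. The bound (S.4) applies with $e^{-ts}$ in place of $\eta$ for every $t\le r$. Summing the resulting geometric series shows that all these intervals contain $\gamma_0$ with probability at least $1-C\eta$. On that event, both $\gamma_0$ and $\check\gamma$ lie in $\mathcal C(e^{-rs})$. As $e^{-rs}<e^s\eta$, the length bound in part (ii) gives the result. $\square$

**Lemma 1.** *Under Assumption 1, for real numbers $c_i$ and $p\ge2$,*

$$
\Big\|\sum_ic_i(\zeta_i-1)\Big\|_{L^p}\le C_p\Big(\rho_n^{-1}\sum_ic_i^2\Big)^{1/2},\qquad
\Big\|\max_k\Big|\sum_{i\le k}c_i(\zeta_i-1)\Big|\Big\|_{L^4}\le C\sqrt{n/\rho_n}\,\max_i|c_i| .
$$

*Proof.* We use the Maurey–Pisier inequality (Pisier, 1986). For a standard Gaussian vector $G$ and a smooth function $F$ with $F(G)$ integrable, it states that $E|F(G)-EF(G)|^p\le C_pE|\nabla F(G)|^p$, with $C_p$ independent of the dimension.

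Write $\varepsilon=\Sigma^{1/2}G$. The largest eigenvalue of $\Sigma$ is at most its largest row sum, which is at most $v\{1+2/(\beta\rho_n)\}\le C/\rho_n$. For $F=\sum_ic_i\zeta_i$ we thus have $|\nabla F|^2\le C\rho_n^{-1}\sum_ic_i^2\zeta_i^2$. Minkowski's inequality in $L^{p/2}$ and the identity $\|\zeta_i\|_{L^p}=e^{(p-1)v/2}$ give the first bound.

Each set $\{1,\dots,k\}$ is a disjoint union of dyadic blocks, with at most one of each size $2^l\le n$. By the first bound, the largest of the at most $n/2^l$ absolute block sums of that size has $L^4$ norm at most $C(n/2^l)^{1/4}(2^l/\rho_n)^{1/2}\max_i|c_i|$. Summing over $l$ gives the second bound. $\square$

A *peak* of $h$ is a run of equal entries among $h_1,\dots,h_m$ whose two neighbors in $(h_0,\dots,h_{m+1})$ are both smaller. A *trough* is such a run whose neighbors are both larger. The next lemma collects elementary facts. Part (d) is the taut string condition; compare Lemma 2.2 of Dümbgen and Kovac (2009).

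**Lemma 2.**

*(a) Every $h$ is the difference of two non-decreasing vectors with entries in $[0,V(h)/2]$.*

*(b) If $0\le t_1\le\dots\le t_r\le B$, then $\sum_j(-1)^{r-j}t_j\in[0,B]$. Consequently, the alternating sum of any subsequence of $h$ is at most $V(h)/2$ in absolute value.*

*(c) Peaks and troughs alternate. The sum of the peak values minus the sum of the trough values is $V(h)/2$.*

*(d) Let $h$ minimize $\sum_jf_j(h_j)+\kappa V(h)$, where $\kappa>0$ and the $f_j$ are convex and differentiable. Then the vector with entries $f_j'(h_j)$ has $\|\cdot\|_*$ norm at most $2\kappa$. Its sum is $-2\kappa$ over a peak and $2\kappa$ over a trough.*

*(e) If $\theta$ is positive and non-decreasing, then $\|\theta a\|_*\le(2\theta_m-\theta_1)\|a\|_*$.*

*Proof.* For (a), accumulate the positive and the negative increments separately. Each total is $V(h)/2$, because $h_0=h_{m+1}=0$. For (b), pair adjacent terms in the two possible ways, and then use (a). For (c), add the increments along each monotone stretch.

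For (d), the subgradient condition is $f_j'(h_j)=\kappa(u_j-u_{j-1})$. Here $|u_j|\le1$, and $u_j$ is the sign of $h_{j+1}-h_j$ whenever that difference is non-zero. The sums in question telescope. Part (e) is summation by parts. $\square$

The following lemma is the main step. A discrepancy of size $s\sqrt\eta$ in root mean square can be divided between a little extra thinning and a little extra dating error.

**Lemma 3.** *If $\mathcal K_\gamma$ and $\mathcal K_{\gamma'}$ are at most $s\sqrt\eta$ apart in $\|\cdot\|$, with $0<s\le1$, then $|\gamma-\gamma'|\le\Omega(e^{3s}\eta,B+s)$.*

*Proof.* There are $w,w'\in\mathcal W_B$ such that $A=A(\gamma,w)$ and $A'=A(\gamma',w')$ satisfy

$$
A-A'=d+r,\qquad\|d\|_*\le2\eta,\qquad\|r\|^2\le s^2\eta .
$$

Let $h$ minimize

$$
\sum_j\big(\tfrac12A'_jh_j^2-r_jh_j\big)+s\eta\,V(h).
$$

The minimum is at most zero. Since $A'_j\ge\ell_j/2$, the $j$th summand is at least $-r_j^2/\ell_j$. Hence $s\eta V(h)\le\|r\|^2$, so that $V(h)\le s$ and $|h_j|\le1/2$. By Lemma 2(d), $\|A'h-r\|_*\le2s\eta$. Therefore

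$$
\|A-(1+h)A'\|_*\le2(1+s)\eta .
$$

Since $V\{\log(1+h)\}\le2s$, Lemma 2(a) gives $1+h=\theta'/\theta$, where $\theta$ and $\theta'$ are non-decreasing with entries in $[1,e^s]$. Regard them as constant on each segment. Then $\theta w$ and $\theta'w'$ belong to $\mathcal W_{B+s}$. By Lemma 2(e),

$$
\|A(\gamma,\theta w)-A(\gamma',\theta'w')\|_*=\|\theta\{A-(1+h)A'\}\|_*\le2(2e^s-1)(1+s)\eta\le2e^{3s}\eta.\qquad\square
$$

**Proof of Theorem 4.** For the upper bound, suppose that $\|A(\gamma,w)-A(\gamma',w')\|_*\le2\eta$. The two expected durations of an interval $I$ are $\bar w_IS_I(\gamma)$ and $\bar w'_IS_I(\gamma')$, where $\bar w_I$ and $\bar w'_I$ are weighted averages of $w$ and $w'$ over $I$. These durations are at least $|I|/2$ and differ by at most $4\eta$. Hence

$$
|L_I-(\log\bar w'_I-\log\bar w_I)|\le8\eta/|I| .
$$

Along a chain, both $\log\bar w_I$ and $\log\bar w'_I$ are non-decreasing with values in $[0,B]$. Lemma 2(b) gives $|F_\pi(\gamma)-F_\pi(\gamma')|\le B+8\eta N_\pi$, as required.

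For the lower bound, put $\kappa=e^{-B}\eta/2$, so that $c_0\eta=\lambda^2\kappa$. Suppose that

$$
|F_\pi(\gamma)-F_\pi(\gamma')|\le B+\lambda^2\kappa N_\pi\quad\text{for all }\pi. \tag{S.5}
$$

Write $S_j$ and $S'_j$ for the values of $S_I(\gamma)$ and $S_I(\gamma')$ on segment $j$. Let $h$ minimize the coercive convex function

$$
\sum_j(S'_je^{h_j}-S_jh_j)+\kappa V(h).
$$

By Lemma 2(d), $\|S-e^hS'\|_*\le2\kappa$. If $I$ is a peak or a trough with value $h_I$, the same lemma gives

$$
S_I(\gamma)-e^{h_I}S_I(\gamma')=2\kappa\epsilon_I, \tag{S.6}
$$

where $\epsilon_I=1$ for a peak and $\epsilon_I=-1$ for a trough.

Every $S_I$ lies in $[|I|/2,|I|/\lambda]$. A positive maximum of $h$ is attained on a peak, so (S.6) gives $e^{h_j}\le2/\lambda$ for all $j$. Both terms on the left of (S.6) are thus at most $2|I|/\lambda^2$. The mean value theorem for the logarithm gives

$$
\epsilon_I(L_I-h_I)\ge\lambda^2\kappa/|I| .
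$$

If $h\ne0$, let $\pi$ be the chain of its peaks and troughs. By Lemma 2(c) and (S.5),

$$
\tfrac12V(h)=\sum_{I\in\pi}\epsilon_Ih_I\le|F_\pi(\gamma)-F_\pi(\gamma')|-\lambda^2\kappa N_\pi\le B .
$$

The bound $V(h)\le 2B$ is trivial if $h=0$. Lemma 2(a) now gives $e^h=w'/w$, where $w,w'\in\mathcal W_B$ are constant on segments. By Lemma 2(e),

$$
\|A(\gamma,w)-A(\gamma',w')\|_*=\|w(S-e^hS')\|_*\le4e^B\kappa=2\eta.\qquad\square
$$

**Proof of Corollary 1.** A chain of $r$ intervals has $r\le m$, and $N_\pi\ge r^2$ by Cauchy–Schwarz. The derivative of $\log S_I$ is bounded by $M/\lambda$ in absolute value, so $|F_\pi(\gamma)-F_\pi(\gamma')|\le r\delta M/\lambda$. This is at most $B+c_0\eta r^2$ whenever

$$
\delta M/\lambda\le\max\{2\sqrt{c_0B\eta},\ B/m\}.
$$

Take the largest such $\delta$ not exceeding the length of $\Gamma$, and apply Theorems 4 and 3(i). $\square$

**Proof of Theorem 5.** The assumptions imply $\eta T\to\infty$ and $n\eta\to\infty$.

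*Lower bound.* Fix any record, any dated depths and any admissible $(\beta,\sigma)$. For $0<s<\min(1,B/2)$, put

$$
\frac1\tau=e^{-s}-e^{s-B},\qquad g_0(z)=e^{-s-z/\tau},\qquad t=\frac{2(1-s)}M\sqrt{\eta/\tau}.
$$

Define reference ages by $\int_0^{\mathsf z_k}g_0=k/n$. Over these ages, $1/g_0$ rises from $e^s$ to $e^{B-s}$. They satisfy (1) with coefficient zero and non-random $\xi_i=1+O(1/n)$.

Apply Theorem 1 with $\gamma_1=t$ and with $\gamma_1=-t$, and let $w^+$ and $w^-$ be the slopes constructed in its proof. By (S.2), $|w_i^\pm g_0(z_i)-1|\le tM$. Hence $w^\pm\in\mathcal W_B$ for small $\eta$. Also, the numbers $\mu_i^\pm=w_i^\pm/(1\pm tx_i)$ satisfy $|\mu_i^+-\mu_i^-|\le Ct$.

In both applications, $\Theta/2\le\operatorname{artanh}(tM)$. Both new age sequences lie below the reference sequence, by at most $\{1+o(1)\}\tau t^2M^2/2$. They therefore differ from each other by at most this amount. Removing the factors $\xi_i$ changes them by $O(1/n)=o(\eta)$. Thus

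$$
\max_k\Big|\frac1n\sum_{i\le k}(\mu_i^+-\mu_i^-)\Big|\le\{2(1-s)^2+o(1)\}\eta .
$$

Now generate ages from (3) under $(t,w^+)$ and $(-t,w^-)$, using the same $\zeta$. By Lemma 1,

$$
\max_k\Big|\frac1n\sum_{i\le k}(\mu_i^+-\mu_i^-)(\zeta_i-1)\Big|=O_p(t/\sqrt T)=o_p(\eta).
$$

With probability tending to one, the two age sequences are within $2\eta$ of each other. On that event report their average, and otherwise report the true ages. This rule satisfies (4) under both parameter values, and the two data sets coincide with probability $1-o(1)$.

Every estimator therefore has risk at least $\{1-o(1)\}t$ under one of the two values. The bounds are uniform in the record and the dated depths. Since $1/\tau\to1-e^{-B}$ as $s\to0$, the lower bound follows.

*Upper bound.* Fix $s\in(0,1]$, and put

$$
\eta'=e^{3s}\eta,\qquad B'=B+s,\qquad\theta=4(1+s)\sqrt{(1-e^{-B'})\eta'},\qquad q=(1+2\theta)(1-\theta).
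$$

Let $P$ be the least integer with $q^P>e^{B'}$, so that $P=O(\eta^{-1/2})$. For $j=0,\dots,P-1$, lay down in order a pair of segments, each of length

$$
\Lambda_j=n^{-1}\lceil8n\eta'/(\theta q^j)\rceil .
$$

Give the first segment of each pair temperature $M$ and the second temperature $-M$. Their total length is at most

$$
\frac{16\eta'}\theta\cdot\frac{1-q^{-P}}{1-q^{-1}}+\frac{2P}n=(1+s)^{-2}+o(1),
$$

which is eventually less than one. Let the rest of the core be one segment of temperature $M$.

We claim that $\Omega(\eta',B')\le\theta/M$. If not, there are $\gamma<\gamma'$ with $\delta>\theta/M$, and $w,w'\in\mathcal W_{B'}$, whose expected segment durations differ by at most $4\eta'$. Note that

$$
\phi(M)-\phi(-M)=\int_\gamma^{\gamma'}\frac{2M}{1-u^2M^2}\,du\ge2\theta .
$$

Let $a_1,a_2$ be the averages of $w$ over the two segments of pair $j$, and let $a'_1\le a'_2$ be those of $w'$. Then

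$$
|a_1-e^{-\phi(M)}a'_1|\le\frac{4\eta'(1+\gamma M)}{\Lambda_j},\qquad
|a_2-e^{-\phi(-M)}a'_2|\le\frac{4\eta'(1-\gamma M)}{\Lambda_j}.
$$

Since $e^{-\phi(-M)}a'_2\ge(1+2\theta)e^{-\phi(M)}a'_1$, these inequalities give

$$
a_2\ge(1+2\theta)(a_1-8\eta'/\Lambda_j)\ge(1+2\theta)(a_1-\theta q^j).
$$

Thus $a_1\ge q^j$ implies $a_2\ge q^{j+1}$. As $w$ is non-decreasing and at least one, induction gives $a_2\ge q^P>e^{B'}$ for the last pair. This contradicts $w\in\mathcal W_{B'}$ and proves the claim.

Theorem 3(i) now gives $R(\eta)\le\theta/(2M)+C\eta$. Letting $\eta\to0$ and then $s\to0$ gives the upper bound. $\square$

**Proof of Theorem 6.** Let $k$ be the largest power of two not exceeding $\min(m,\eta^{-1/2})$. Then $k^{-2}\asymp\eta+m^{-2}$. By enlarging $K$, we may suppose that the integral bound in Assumption 4 holds for every power of two.

*Upper bound.* As $\eta\le k^{H-1}$, Theorems 3 and 4 reduce the task to showing that $\omega(8e^4\eta,B+1)\le Ck^{H-1}$. We may suppose that $k$ is large.

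Take a pair admitted in the definition of this modulus. Let $L=(L_1,\dots,L_k)$ contain the values of $L_I$ on the $k$ equal blocks. Choosing one block from each peak and trough of $L$ gives a chain with $N_\pi\le k^2$. By Lemma 2(c),

$$
V(L)\le2(B+1+8e^4\eta k^2)\le C. \tag{S.7}
$$

Let $\bar x_j$ and $v_j$ be the mean and variance of the $x_i$ in block $j$. Then $\sum_jv_j\le Kk^{1-2H}$. Averaging over that block gives, for $u\in\Gamma$,

$$
\operatorname{ave}\frac{1+u\bar x_j}{1+ux_i}=1+\operatorname{ave}\frac{u^2(x_i-\bar x_j)^2}{(1+u\bar x_j)(1+ux_i)} .
$$

The logarithm of this expression has derivative in $u$ bounded by $Cv_j$. Hence $|L_j-\phi(\bar x_j)|\le C\delta v_j$. Using $\phi'\ge\delta/4$, we get

$$
V(L)\ge\delta\Big(\frac{k^{1-H}}{4K}-Ck^{1-2H}\Big)\ge c\,\delta k^{1-H}.
$$

Together with (S.7), this gives $\delta\le Ck^{H-1}$.

*Lower bound.* For a power of two $l$, the function $x^{(2l)}-x^{(l)}$ has $2l$ equal steps and $L^2$ norm at most $\sqrt K\,l^{-H}$. Its variation $V$ is thus at most $4\sqrt K\,l^{1-H}$. Summing over $l$ gives $V(x^{(k)})\le Ck^{1-H}$.

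Let $\tilde L_I$ be computed from $x^{(k)}$ in place of $x$. By (S.1), each term of an alternating sum of the $\tilde L_I$ can be bounded, in the required direction, by a value of $\phi(x^{(k)})$ within its interval. By Lemma 2(b), the absolute value of such a sum along any chain is at most $C\delta k^{1-H}$.

Next, the representation

$$
L_I=\int_\gamma^{\gamma'}\frac{\operatorname{ave}_{i\in I}\,x_i(1+ux_i)^{-2}}{\operatorname{ave}_{i\in I}\,(1+ux_i)^{-1}}\,du
$$

shows that $|L_I-\tilde L_I|\le C\delta|I|^{-1}\int_I|x-x^{(k)}|$. By Cauchy–Schwarz, these differences sum along a chain to at most $C\delta k^{-H}\sqrt{N_\pi}$. Therefore

$$
|F_\pi(\gamma)-F_\pi(\gamma')|\le C\delta k^{1-H}(1+\sqrt{N_\pi}/k).
$$

If $k=m$, then $N_\pi\le k^2$. Otherwise $k>\eta^{-1/2}/2$, and $\sqrt{N_\pi}/k\le1+\eta N_\pi$. In both cases the right side is at most $B+c_0\eta N_\pi$ when $\delta=ck^{H-1}$ with $c$ small. Theorems 4 and 3(i) give the lower bound.

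*Fractional Brownian paths.* Let $X$ be a fractional Brownian motion, and let $\bar X_j$ be its average over $[j-1,j]$. By self-similarity, $k^{2H}\int_0^1(X-X^{(k)})^2$ and $k^{H-1}$ times the total variation of $X^{(k)}$ have the laws of

$$
\frac1k\sum_{j\le k}\int_{j-1}^j(X-\bar X_j)^2\qquad\text{and}\qquad\frac1k\sum_{j<k}|\bar X_{j+1}-\bar X_j|,
$$

respectively. The summands form stationary sequences with positive means. The Gaussian variables inside them have covariances $O(d^{2H-2})$ at lag $d$, and the same bound holds for their squares and absolute values.

Both averages thus have variance $O(k^{-\epsilon})$ for some $\epsilon>0$. By Chebyshev's inequality and the Borel–Cantelli lemma, the two original quantities converge almost surely to positive constants along powers of two. Rescaling the path changes only $K$. $\square$

**Proof of Theorem 7.** Since $k=o(n)$, there is a chain of $2k$ intervals, each of length at least $1/(4k)$, on which alternately $x_i\ge M/2$ and $x_i\le-M/2$. It has $N_\pi\le8k^2$. By (S.1), $|F_\pi(\gamma)-F_\pi(\gamma')|\ge k\delta M/4$. Theorem 4 therefore gives $\Omega(e^3\eta,B+1)\le C/k$.

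For the lower bound, take exact ages, $w\equiv1$ and $(\beta,\sigma)=(\beta_0,\sigma_0)$. Compare the coefficients $0$ and $\delta$. The two laws of $(\log b_i)$ are Gaussian with a common covariance, and their means differ by $r_i=\log(1+\delta x_i)$. Their Kullback–Leibler divergence is

$$
\frac{r_1^2}{2v}+\sum_{i=2}^n\frac{(r_i-e^{-\beta\rho_n}r_{i-1})^2}{2v(1-e^{-2\beta\rho_n})}\le C\delta^2\Big(1+\frac{k^2}T+T\Big)\le C'\delta^2T .
$$

For $\delta=cT^{-1/2}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then has risk at least $\delta/4$ under one of the two laws. $\square$
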